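\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\F}{{\mathrm{F}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bc}{\bm{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Blind Deconvolution without Diversity or Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nuclear-norm minimization for recovering a filter $w\in\R^L$ and inputs $x_1,\dots,x_N$ from the circular convolutions $w*x_n$, when each input lies in a known $K$-dimensional subspace. Ahmed and Demanet proved exact recovery for a sparse filter and independent Gaussian subspaces, with $L\gtrsim K\log^4(LN)$ and $N\gtrsim\log^2(LN)$.

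We prove a recovery theorem for deterministic subspaces, which may all coincide, and for filters that need not be sparse. Only the directions of the coefficient vectors are random. The hypothesis is a mixing condition on one explicit $L\times L$ matrix, and $N\gtrsim\log(LN)$ inputs suffice. The theorem implies that of Ahmed and Demanet. It also gives recovery at $L\gtrsim K$, with no logarithm, from a single Gaussian subspace or, for well-conditioned filters, a single explicit one. Lower bounds show that both orders are optimal when $L$ is proportional to $K$.

We apply the result to multichannel deconvolution with known random delays, for which Ahmed and Demanet gave numerical evidence only. For a white-noise source, the right order of $L$ is $K\log L$. For an all-pass filter, any fixed rate $K/L<1$ is attained. After a normalization of the outputs, the same rate is attained for every invertible filter.
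\end{abstract}

\section{Introduction}

An unknown linear time-invariant system with impulse response $w\in\R^L$ is driven by $N$ unknown inputs, and we wish to determine the system and the inputs from the outputs. The data are the circular convolutions
\begin{equation}\label{eq:model}
y_n=w*x_n,\qquad x_n=\bC_nm_n,\qquad n=1,\dots,N.
\end{equation}
The real $L\times K$ coding matrices $\bC_n$ are known, and the messages $m_n\in\R^K$ are not.

Ahmed and Demanet \cite{AD} showed that a convex program solves this problem when $w$ is sparse in an incoherent basis and the $\bC_n$ are Gaussian and independent, or ``diverse''. Their simulations suggested that the program also succeeds for dense $w$, and for matrices $\bC_n$ made of random columns of the identity. Their proof covers neither case.

We show that sparsity, diversity and randomness of the subspaces can all be dropped. The starting point is that a Gaussian matrix is invariant under rotations from the right. In the setting of \cite{AD}, it therefore makes no difference whether each message is fixed or points in a uniformly random direction. We keep only this small part of the randomness and treat the $\bC_n$ as fixed.

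\subsection{Notations}

Times and frequencies lie in $\Z_L$, and $\hat x(\ell)=\sum_tx(t)e^{-2\pi i\ell t/L}$. A bar denotes complex conjugation and a star the adjoint. The symbol $\|\cdot\|$ is the Hilbert norm of a vector or the operator norm of a linear map. The Frobenius and nuclear norms are $\|\cdot\|_\F$ and $\|\cdot\|_*$. For a random variable, $\|Z\|_{L_q}=(\E|Z|^q)^{1/q}$. The matrix $u*\bC$ is obtained by convolving every column of $\bC$ with $u$. Constants $C,c>0$ may change from line to line.

\subsection{Lifting and convex relaxation}

Write $v=(v_1,\dots,v_N)\in\R^{KN}$ with $v_n\in\R^K$, and define a linear map on $\R^{L\times KN}$ by $\cA(uv^\T)=(u*\bC_nv_n)_{n\le N}$. Then \eqref{eq:model} reads $y=\cA(X_0)$ with $X_0=wm^\T$. The program of \cite{AD} is
\begin{equation}\label{eq:sdp}
\text{minimize }\|X\|_*\quad\text{subject to}\quad\cA(X)=y.
\end{equation}
In \cite{AD} it is written in an orthonormal sparsity basis for $w$, which does not affect the nuclear norm. We say that \emph{recovery holds} if $X_0$ is the unique minimizer. This determines $w$ and the inputs up to one scalar. We normalize $\|w\|=\|m\|=1$.

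\subsection{Main results}

Unless stated otherwise, $K\ge2$ and
\begin{equation}\label{eq:messages}
m_n=\sqrt{\omega_n}\,\xi_n,\qquad \xi_1,\dots,\xi_N\text{ independent and uniform on the unit sphere of }\R^K.
\end{equation}
The energies $\omega_n\ge0$ are fixed and sum to one. Gaussian messages are covered by conditioning on their norms. When the codes or the filter are also random, the three are independent. Some assumption on the messages is needed once the subspaces may coincide, since equal messages then produce only one distinct output.

The coherences of the filter and of the messages are
\[
\mu^2=\max_\ell|\hat w(\ell)|^2,\qquad \rho_0^2=N\max_n\omega_n .
\]
Here $\rho_0$ is as in \cite{AD}, and $\mu$ is at most the parameter $\mu_0$ used there. The numbers $p_\ell=|\hat w(\ell)|^2/L$ sum to one. Define $\bc_{\ell,n}\in\mathbb{C}^K$ by $\widehat{\bC_nv}(\ell)=\bc_{\ell,n}^*v$, and put
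\[
\Gamma_n=(w*\bC_n)^\T(w*\bC_n),\qquad
Q(\ell,\ell')=\frac1K\sum_n\omega_n|\bc_{\ell,n}^*\bc_{\ell',n}|^2 .
\]
Our first hypothesis says that deconvolution with $w$ known is stable, and that the codes use all frequencies comparably. For some $\kappa\ge1$ and all $\ell,n$,
\begin{equation}\label{eq:kappa}
\kappa^{-1}I\preceq\Gamma_n\preceq\kappa I,\qquad \kappa^{-1}K\le\|\bc_{\ell,n}\|^2\le\kappa K .
\end{equation}
The second is a mixing condition on $Q$. Fix a level $\nu\ge1$ and let $\theta=\max(\theta_2,\theta_\infty)$, where
\begin{align*}
\theta_2&=\sup_{u\perp w,\ \|u\|\le1}\ \frac1K\sum_n\omega_n\|(w*\bC_n)^\T(u*\bC_n)\|_\F^2,\\
\theta_\infty&=\max_\ell\sum_{\ell'}p_{\ell'}\big(Q(\ell,\ell')-\nu\big)_+ .
\end{align*}
By \eqref{eq:Qform} below, $\theta_2$ is the norm of the quadratic form of $Q$ on mean-zero functions in $L_2(p)$. In the main examples, $Q$ is about $K$ on the diagonal and of order one elsewhere, and $\theta$ is governed by $\mu^2K/L$.

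\begin{thm}\label{thm:main}
Let $w$ and $\bC_1,\dots,\bC_N$ be deterministic and satisfy \eqref{eq:kappa}. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\theta\le1/(100\kappa^{14}\nu)$, in which case we put $\gamma=1$;
\item[(b)] $\theta\le1-\gamma$ and $\kappa^2\le1+\gamma^3/(100\sqrt\nu)$ for some $\gamma\in(0,1)$.
\end{enumerate}
There is a constant $C_0$, bounded by a fixed polynomial in $\kappa,\nu,1/\gamma$, such that if $\beta\ge1$ and
\[
N\ge C_0\,\beta\rho_0^2\log(LN),
\]
then recovery holds with probability at least $1-(LN)^{-\beta}$.
\end{thm}

For Gaussian codes the theorem allows any dependence between the subspaces.

\begin{cor}\label{cor:gauss}
Let $w$ be arbitrary, and let each $\bC_n$ have independent $\mathrm{Normal}(0,1/L)$ entries. There is an absolute $C$ such that, if $\beta\ge1$ and $N\ge C\beta\rho_0^2\log(LN)$, recovery holds with probability at least $1-2(LN)^{-\beta}$ in each of these cases:
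\begin{enumerate}
\item[(a)] the joint law of $\bC_1,\dots,\bC_N$ is arbitrary (for example, they are all equal), $K\ge C\beta\log(LN)$, and $L\ge C\mu^2K$;
\item[(b)] the $\bC_n$ are independent, the messages are arbitrary and fixed, $K\ge1$, and $L\ge C\mu^2(K+\beta\log(LN))$.
\end{enumerate}
\end{cor}

Theorem 1 of \cite{AD} assumes $L\gtrsim\mu_0^2K\alpha_1^2\log^2(LN)$ and $N\gtrsim\rho_0^2\alpha_1\log(LN)$, where $\alpha_1=\log(K\log(LN))$, together with a sparsity bound. Part (b) is recorded to show that, up to absolute constants, Theorem \ref{thm:main} contains that result.

The next theorem limits what any choice of codes can achieve.

\begin{thm}\label{thm:lower}
Let $w$ and $\bC_1,\dots,\bC_N$ be deterministic, and let $\mathsf p$ be the probability that $X_0$ is a minimizer of \eqref{eq:sdp}.
\begin{enumerate}
\item[(a)] If $\mu^2K\ge(1+\gamma)L$ with $0<\gamma\le1$, then $\mathsf p\le\exp(-\gamma^2N/(32\rho_0^2))$.
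\item[(b)] If \eqref{eq:kappa} holds, then $\mathsf p\le 21K^{-1}(56\kappa^2L/K)^{2N+1}$.
\end{enumerate}
\end{thm}

Thus the order $\mu^2K$ for $L$ cannot be improved. If $\kappa$ and $L/K$ are bounded, then $N\gtrsim\log L$ is necessary as well. We make no claim that $\log L$ inputs are needed when $L\gg K$, and we treat noiseless data only.

\subsection{Application: Multichannel deconvolution with known delays}

Let a source $w$ pass through $N$ multipath channels $x_n$. Channel $n$ has a known set $T_n\subset\Z_L$ of $K$ delays and unknown fading coefficients $m_n$. Then $\bC_n$ consists of the columns of the identity indexed by $T_n$. We consider two designs.

In the first, the $T_n$ are independent and uniformly random, as in \cite[Sections 1.5 and 2]{AD}. In the second, all $T_n$ equal one \emph{cyclic difference set} $T$, meaning that $|T\cap(T+s)|$ is the same for every $s\ne0$. For each prime power $k$ and each $j\ge2$, Singer \cite{Singer} constructed such a set with $L=(k^{j+1}-1)/(k-1)$ and $K=(k^j-1)/(k-1)$. Complements of difference sets are difference sets, so there are explicit families with $K/L$ near $0$ and near $1$.

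\begin{cor}\label{cor:delay}
Take either design, and let $\beta\ge1$, $\gamma\in(0,1)$ and $N\ge C\beta\rho_0^2\log(LN)$. Each of the following holds with probability at least $1-3(LN)^{-\beta}$.
\begin{enumerate}
\item[(a)] If $w$ is fixed, $\kappa^{-1}\le|\hat w|^2\le\kappa$ and $L\ge400\kappa^{15}K$, then recovery holds.
\item[(b)] If $w$ is fixed, $\kappa^{-1}\le|\hat w|^2\le\kappa$ with $\kappa=1+10^{-4}\gamma^3$, and $K\le(1-\gamma)L$, then recovery holds.
\item[(c)] If $w$ is normalized white Gaussian noise and $L\ge C\beta K\log(LN)$, then recovery holds.
\item[(d)] Let $K\le(1-\gamma)L$, and replace each $\hat y_n$ by $\hat y_n/(\sum_j|\hat y_j|^2)^{1/2}$. Simultaneously for all $w$ such that $\hat w$ has no zeros, \eqref{eq:sdp} then has a unique minimizer, and it is of the form $um^\T$ with $u\neq0$.
\end{enumerate}
The constant $C$ depends only on $\kappa$ in (a), only on $\gamma$ in (b) and (d), and is absolute in (c).
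\end{cor}

Part (c), with random delays, is the model of the second experiment in \cite{AD}. For white noise, $\mu^2/\log L\to1$ in probability, so Theorem \ref{thm:lower}(a) shows that a factor $\log L$ is necessary there. The rate in (b) and (d) is the best possible, since at $K=L$ there are more unknowns than observations. In (d), the filter is obtained by division once $m$ is known.

\begin{remark}\rm
For random delays, a bound on $\mu$ alone is not enough. The filter with two equal taps at $0$ and $L/2$ has $\mu^2=2$. If some $T_n$ contains two delays that differ by $L/2$, then $w*\bC_n$ has two equal columns, and $m_n$ is not identifiable. This is the reason for the hypothesis on $\Gamma_n$.
\end{remark}

\begin{remark}\rm
Let $|\hat w|=1$, and let all $T_n$ equal an arbitrary set $T$. The shifts of $w$ form an orthonormal basis, and expanding $u$ in it gives $\theta_2=\max_{s\ne0}|T\cap(T+s)|/K$. If $T$ has no nonzero period, Theorem \ref{thm:main}(b) applies with $\kappa=1$, $\nu=K$ and $\gamma=1/K$. Hence $N\ge K^C\beta\rho_0^2\log(LN)$ suffices, for instance for $K<L$ consecutive delays. If $T$ has a period $s\ne0$, recovery never holds: shifting $w$ by $s$ and the inputs by $-s$ gives another feasible matrix of the same nuclear norm.
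\end{remark}

\subsection{Related work}

The nuclear-norm approach to blind deconvolution was first analyzed by Ahmed, Recht and Romberg \cite{ARR}, for one input in a Gaussian subspace and a filter in a known subspace. Romberg, Tian and Sabra \cite{RTS} tested the multichannel version numerically.

The closest results concern \eqref{eq:sdp} with independent Gaussian codes. The conference note \cite{ACD} announced recovery of incoherent filters up to logarithmic factors, and the full paper \cite{AD} proves it for sparse filters. Cosse \cite{Cosse} treats dense filters when $L\gtrsim\mu^2K^{3/2}$ and $N\gtrsim\rho_0^2K^{1/2}$, up to logarithms. We know of no earlier guarantee for \eqref{eq:sdp} with deterministic codes, a common subspace, or delay codes.

Other algorithms have been analyzed in some of these settings. Ling and Strohmer \cite{LS} recover invertible filters by linear least squares. They allow independent or common Gaussian codes, at a cost of $\log^2$ in both $L$ and $N$. They also allow random Fourier or Hadamard columns with random signs, which is essentially the random-delay model, at a cost of $\log^4$. They note that deterministic matrices are outside their analysis. Li, Lee and Bresler prove generic identifiability for a common subspace \cite{LLB1}, and analyze a power method for a common Gaussian subspace and flat gains \cite{LLB2}. Ahmed \cite{Ahmed} treats inputs modulated by random signs.

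Randomizing the signal instead of the matrix is familiar from sparse approximation \cite{Tropp08}, and spectral gaps are used in deterministic matrix completion \cite{BJ}. The equiangularity of the Fourier rows of a difference set is classical \cite{XZG}.

Our certificate is a Neumann series, as in \cite{CR,Cosse}. Every term depends on all the data. The golfing scheme \cite{Gross} avoids such dependence by splitting the data, at the price of a logarithm. We show instead that each term agrees, with high probability, with a bounded Lipschitz function of the messages, and that this property passes to the next term. The tools are standard: Kirszbraun extension \cite{Kirszbraun}, the Maurey--Pisier argument \cite{Pisier}, and the matrix Laplace transform \cite{Tropp}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

In this section and the next, $C$ is bounded by a polynomial in $\kappa,\nu,1/\gamma$. Set
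\[
q=(\beta+4)\log(LN),\qquad\omega=\max_n\omega_n,\qquad\eps=\sqrt{q\omega}.
\]
Since $\eps^2\le5/C_0$, we may take $\eps$ as small as needed.

Let $\Omega=\{\ell:p_\ell>0\}$. Let $\cH$ be the real Hilbert space of functions $\phi:\Omega\to\mathbb{C}$ with $\phi(-\ell)=\overline{\phi(\ell)}$, with inner product $\ip\phi\psi=\sum_\ell p_\ell\overline{\phi(\ell)}\psi(\ell)$. It is closed under pointwise products and conjugation. Let $\cH_0$ be the orthogonal complement of the constant function $1$, and let $P$ be the projection onto $\cH_0$. The formula $\widehat{J\phi}=\hat w\phi$ defines an isometry $J:\cH\to\R^L$ with $J1=w$.

Define $G_n:\R^K\to\cH$ by $(G_nv)(\ell)=\bc_{\ell,n}^*v$. Then $JG_n=w*\bC_n$ and $G_n^*G_n=\Gamma_n$. Put
\[
g_n=G_n\xi_n,\qquad \Pi_n=G_n\Gamma_n^{-1}G_n^*,\qquad
H\phi=\sum_n\omega_n\bar g_n\,(I-\Pi_n)(g_n\phi).
\]
Here $\Pi_n$ is the orthogonal projection onto the range of $G_n$. The operator $H$ is self-adjoint and $H1=0$, so $H$ maps into $\cH_0$. For $\lambda=(\lambda_n)\in\cH^N$, define $Y_\lambda:\R^{KN}\to\cH$ by
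\[
Y_\lambda v=\sum_n\sqrt{\omega_n}\,\lambda_n\overline{G_nv_n},
\qquad\text{so that}\qquad
(Y_\lambda^*\psi)_n=\sqrt{\omega_n}\,G_n^*(\bar\psi\lambda_n).
\]

\begin{lem}[Optimality conditions]\label{lem:opt}
Almost surely, recovery holds whenever $H$ is injective on $\cH_0$ and some $\lambda\in\cH^N$ satisfies
\begin{equation}\label{eq:cert}
G_n^*\lambda_n=\xi_n\ \text{ for all }n,\qquad\sum_n\omega_n\bar g_n\lambda_n=1,\qquad\|PY_\lambda\|<1 .
\end{equation}
\end{lem}

\begin{proof}
By Parseval's identity, $Y=JY_\lambda$ equals $\cA^*((\sqrt{\omega_n}J\lambda_n)_n)$. The conditions say that $Y^\T w=m$, $Ym=w$ and $\|Y-X_0\|<1$. For $Z\in\ker\cA$ put $Z_\perp=(I-ww^\T)Z(I-mm^\T)$. Since $\ip YZ=0$, the subgradient inequality for the nuclear norm gives
\[
\|X_0+Z\|_*\ge\|X_0\|_*+(1-\|Y-X_0\|)\|Z_\perp\|_* .
\]
It remains to show that $Z_\perp=0$ forces $Z=0$. In that case $Z=um^\T+wv^\T$ with $u\perp w$, and $\hat u\hat x_n+\hat w\,\widehat{\bC_nv_n}=0$ for all $n$. By \eqref{eq:kappa}, almost surely $\hat x_n$ has no zeros when $\omega_n>0$. So $\hat u$ vanishes off $\Omega$, and $u=J\phi$ with $\phi\in\cH_0$. Then $\sqrt{\omega_n}g_n\phi=-G_nv_n$, which gives $H\phi=0$. Hence $\phi=0$, and $v=0$ because each $G_n$ is injective.
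\end{proof}

\subsection{Linear operators and their means}

For $\phi\in\cH$ define the real $K\times K$ matrix
\[
\Gamma_n(\phi)=G_n^*\phi\,G_n=\sum_\ell p_\ell\phi(\ell)\bc_{\ell,n}\bc_{\ell,n}^* .
\]
It equals $(w*\bC_n)^\T(J\phi*\bC_n)$, and $\|\Gamma_n(\phi)\|\le\kappa\|\phi\|_\infty$. The seminorm $\|\cdot\|_Q$ given by
\begin{equation}\label{eq:Qform}
\|\phi\|_Q^2=\frac1K\sum_n\omega_n\|\Gamma_n(\phi)\|_\F^2
=\sum_{\ell,\ell'}p_\ell p_{\ell'}Q(\ell,\ell')\overline{\phi(\ell)}\phi(\ell')
\end{equation}
satisfies $\|1\|_Q\le\kappa$ and $\theta_2=\sup\{\|\phi\|_Q^2:\phi\in\cH_0,\|\phi\|\le1\}$.

Let $d=\sum_n\omega_n|g_n|^2$ and $d_0=\E d$. By \eqref{eq:kappa}, $d_0\ge1/\kappa$. Since $\E\xi_n\xi_n^\T=I/K$, the deterministic operator $H_0=\E H$ acts by $H_0\phi=d_0\phi-M\phi$, where
\begin{equation}\label{eq:M}
(M\phi)(\ell)=\frac1K\sum_n\omega_n\,\bc_{\ell,n}^*\Gamma_n^{-1}\Gamma_n(\phi)\bc_{\ell,n}.
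\end{equation}
Finally, put $\cL\phi=((I-\Pi_n)(g_n\phi))_n\in\cH^N$. Adding $\cL\phi$ to $\lambda$ preserves the first condition in \eqref{eq:cert} and adds $H\phi$ to the sum in the second.

\subsection{Coherence}

We measure the size and the coherence of $\lambda\in\cH^N$ together, by the norm
\[
[\lambda]=\max\Big\{\|Y_\lambda\|,\ \max_{\ell\in\Omega}\Big(\sum_n\omega_n|\lambda_n(\ell)|^2\Big)^{1/2}\Big\}.
\]
For $\phi\in\cH$ and $\alpha\in\cH^N$, the definition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bracket}
[(\phi\lambda_n)_n]\le\|\phi\|_\infty[\lambda],\qquad
\Big\|\sum_n\omega_n\bar\alpha_n\lambda_n\Big\|\le[\lambda]\Big(\sum_n\omega_n\|\alpha_n\|^2\Big)^{1/2}.
\end{equation}

Call a map $\phi:\R^{KN}\to\cH_0$ \emph{$(a,b)$-regular} if, for all $\xi,\xi'$,
\begin{equation}\label{eq:regular}
\phi(-\xi)=\phi(\xi),\qquad\|\phi(\xi)\|_\infty\le a,\qquad
\|\phi(\xi)-\phi(\xi')\|\le b\sqrt\omega\,\|\xi-\xi'\| .
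\end{equation}
We also write $\phi$ for its value at the random point $\xi=(\xi_n)$.

A map that satisfies \eqref{eq:regular} only on a set $S=-S$ extends to an $(a,b)$-regular map. Indeed, by Kirszbraun's theorem \cite{Kirszbraun}, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant. Compose the extension with the metric projection onto the convex set $\{\psi\in\cH_0:\|\psi\|_\infty\le a\}$, and take the even part.

\subsection{Construction of a dual certificate}\label{sec:construction}

We use Lemmas \ref{lem:mean}--\ref{lem:iterate}, which are stated in Section \ref{sec:key}. The function
\[
r_*(\ell)=1-\frac1K\sum_n\omega_n\bc_{\ell,n}^*\Gamma_n^{-1}\bc_{\ell,n}
\]
lies in $\cH_0$, because $\sum_\ell p_\ell\bc_{\ell,n}\bc_{\ell,n}^*=\Gamma_n$. By Lemma \ref{lem:mean} there is a deterministic $f\in\cH_0$ with $H_0f=r_*$. The first approximation and its residual are
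\begin{equation}\label{eq:first}
\lambda^0=(G_n\Gamma_n^{-1}\xi_n)_n+\cL f,\qquad r=1-\sum_n\omega_n\bar g_n\lambda_n^0 .
\end{equation}
Then $G_n^*\lambda_n^0=\xi_n$, so $\ip1r=1-\sum_n\omega_n\|\xi_n\|^2=0$. Also $\E r=r_*-H_0f=0$.

By Lemmas \ref{lem:mean} and \ref{lem:first}, there is a $(C\eps,C)$-regular $\phi_0$ with $H_0\phi_0=r$ on the event $\cE$ of Lemma \ref{lem:first}. Define $\phi_{j+1}=\phi_j^+$ by Lemma \ref{lem:iterate}. Let $(a_j,b_j)$ be the resulting regularity constants, and put $s_j=a_j+\sqrt\eps\,b_j$. Then $s_0\le C\sqrt\eps$, and for small $\eps$,
\[
s_{j+1}\le C\eps(a_j+b_j)+C\sqrt\eps\,(a_j+\eps b_j)\le2C\sqrt\eps\,s_j\le s_j/2 .
\]
Let $k=\lceil\log_2K\rceil$. By \eqref{eq:kappa} we have $2\le K\le L$, so $(6+2k)e^{-q}\le(LN)^{-\beta}$. Outside an event of this probability, $\cE$ occurs and
\[
H\phi_j=H_0\phi_j-H_0\phi_{j+1},\qquad[\cL\phi_j]\le Cs_j\qquad(0\le j<k).
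\]
Summing over $j$ gives $H\sum_{j<k}\phi_j=r-H_0\phi_k$.

The remaining error is removed by a crude estimate. On $\cE$ we have $\|H-H_0\|\le C\eps$, so $H$ is invertible on $\cH_0$ with inverse of norm at most $C$. Let $\psi\in\cH_0$ solve $H\psi=H_0\phi_k$. Then $\|\psi\|\le Cs_k\le Cs_0/K$, and
\[
\|Y_{\cL\psi}\|^2\le\|Y_{\cL\psi}\|_\F^2\le\kappa K\sum_n\omega_n\|g_n\psi\|^2\le\kappa K[g]^2\|\psi\|^2\le Cs_0^2 .
\]
Now $\lambda=\lambda^0+\sum_{j<k}\cL\phi_j+\cL\psi$ satisfies both equalities in \eqref{eq:cert}, and
\begin{equation}\label{eq:margin}
\|PY_\lambda\|\le1-\gamma/10+C\sqrt\eps\le1-\gamma/20 .
\end{equation}
Lemma \ref{lem:opt} completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Concentration inequalities}

We often use two elementary facts. First, $\Prob\{|Z|>e\|Z\|_{L_q}\}\le e^{-q}$. Second, a maximum over at most $e^q$ variables increases an $L_q$ or $L_{2q}$ bound by at most a factor $e$.

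We quote two results of Tropp \cite[Lemma 3.4 and Theorem 1.5]{Tropp}. For independent Hermitian random matrices,
\begin{equation}\label{eq:lieb}
\E\tr\exp\Big(\sum_nZ_n\Big)\le\tr\exp\Big(\sum_n\log\E e^{Z_n}\Big).
\end{equation}
For a random $d_1\times d_2$ matrix $B$, put $\sigma(B)^2=\max\{\|\E BB^*\|,\|\E B^*B\|\}$. If $B$ is a linear function of a centered real Gaussian vector, then
\begin{equation}\label{eq:series}
\Prob\{\|B\|\ge t\}\le(d_1+d_2)\exp\big(-t^2/(2\sigma(B)^2)\big).
\end{equation}
The next two propositions are variants of known inequalities. They are proved in Section \ref{sec:support}, and their constants are absolute.

\begin{prop}\label{prop:bern}
Let $B_n$ be independent real or complex matrices with at most $e^q$ rows, where $q\ge1$. Suppose that each is a real-linear function of a centered Gaussian vector or of a uniform unit vector, and that $\sigma(B_n)\le\sigma$. If weights $\omega_n\in[0,\omega]$ sum to one and $q\omega\le1$, then
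\[
\Big\|\,\big\|\textstyle\sum_n\omega_n(B_nB_n^*-\E B_nB_n^*)\big\|\,\Big\|_{L_q}\le C\sigma^2\sqrt{q\omega}.
\]
\end{prop}

From now on, $\eta=(\eta_n)\sim\mathrm{Normal}(0,I_{KN}/K)$ is independent of $\xi$.

\begin{prop}\label{prop:sphere}
(a) Let $F$ be a $C^1$ map from $\R^{KN}$ to a finite-dimensional space with norm $|\cdot|$. For every $q\ge1$,
\[
\big\|\,|F(\xi)-\E F(\xi)|\,\big\|_{L_q}\le6\,\big\|\,|\D F(\xi)\eta|\,\big\|_{L_q}.
\]
(b) Let $h:\R^K\to\mathbb{C}^K$ be $C^1$, let $v\in\R^K$, and put $v^\perp=(I-\xi_n\xi_n^\T)v$. Then
\[
\E\,v^\T(\xi_n\xi_n^\T-I/K)h(\xi_n)=K^{-1}\E\,\xi_n^\T\D h(\xi_n)v^\perp .
\]
\end{prop}

\subsection{Key lemmas}\label{sec:key}

\begin{lem}[Conditioning of the mean]\label{lem:mean}
Let $s=1-\kappa^2\sqrt\theta$. Then $s\ge0.9$ in case (a) and $s\ge0.49\gamma$ in case (b). For $\phi\in\cH_0$,
\[
\|\phi\|\le\frac\kappa s\|H_0\phi\|,\qquad\|\phi\|_\infty\le\frac{2\kappa^3\sqrt\nu}{s^2}\|H_0\phi\|_\infty .
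\]
\end{lem}

\begin{lem}[First approximation]\label{lem:first}
There is a set $\cE=-\cE$ of values of $\xi$, of probability at least $1-6e^{-q}$, on which
\[
[g]\le C,\quad\|d-d_0\|_\infty\le C\eps,\quad\|H-H_0\|\le C\eps,\quad
\|PY_{\lambda^0}\|\le1-\gamma/10+C\sqrt\eps,
\]
and on which $r$ agrees with a $(C\eps,C)$-regular map.
\end{lem}

\begin{lem}[Coherence of iterates]\label{lem:iterate}
Let $\phi$ be $(a,b)$-regular. There is a $(C\eps(a+b),C(a+\eps b))$-regular map $\phi^+$ such that on $\cE$, outside a set of probability $2e^{-q}$,
\[
H_0\phi^+=(H_0-H)\phi\qquad\text{and}\qquad[\cL\phi]\le C(a+\eps b).
\]
\end{lem}

\section{Proofs of the Key Lemmas}

One estimate will be used repeatedly. Let $\zeta$ be $\xi$ or $\eta$. Let each $\lambda_n$ be a deterministic linear function of $\zeta_n$, with $\E|\lambda_n(\ell)|^2\le A^2$ for all $\ell,n$. Then
\begin{equation}\label{eq:linear}
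\big\|\,\|Y_\lambda Y_\lambda^*-\E Y_\lambda Y_\lambda^*\|\,\big\|_{L_q}\le CA^2\eps,\qquad
\big\|[\lambda]\big\|_{L_{2q}}\le CA .
\end{equation}
To see this, write $Y_\lambda Y_\lambda^*=\sum_n\omega_nB_nB_n^*$ with $B_nv=\lambda_n\overline{G_nv}$. We have $\E\|B_nv\|^2\le\kappa A^2\|v\|^2$ and $\E\|B_n^*\psi\|^2\le\kappa\E\|\bar\psi\lambda_n\|^2\le\kappa A^2\|\psi\|^2$. Now apply Proposition \ref{prop:bern} to the $B_n$ and, for each $\ell$, to the scalars $\lambda_n(\ell)$. In particular, for deterministic $K\times K$ matrices $R_n$,
\begin{equation}\label{eq:GR}
\big\|[(G_nR_n\zeta_n)_n]\big\|_{L_{2q}}\le C\max_n\|R_n\| .
\end{equation}
We also use the identity and bound
\begin{equation}\label{eq:kernel}
\sum_{\ell'}p_{\ell'}|\bc_{\ell,n}^*\Gamma_n^{-1}\bc_{\ell',n}|^2=\bc_{\ell,n}^*\Gamma_n^{-1}\bc_{\ell,n}\in[\kappa^{-2}K,\kappa^2K].
\end{equation}

\subsection{Proof of Lemma \ref{lem:mean}}

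The bounds on $s$ follow from the hypotheses, using $\sqrt{1-\gamma}\le1-\gamma/2$ in case (b). For $\phi\in\cH_0$,
\[
\ip\phi{M\phi}=\frac1K\sum_n\omega_n\|\Gamma_n^{-1/2}\Gamma_n(\phi)\|_\F^2\le\kappa\theta\|\phi\|^2 .
\]
So $\ip\phi{H_0\phi}\ge(\kappa^{-1}-\kappa\theta)\|\phi\|^2\ge(s/\kappa)\|\phi\|^2$, which is the first claim.

Expand $\Gamma_n(\phi)$ in \eqref{eq:M} and apply Cauchy--Schwarz in $(n,\ell')$. By \eqref{eq:kernel} and the definition of $\theta_\infty$,
\[
|(M\phi)(\ell)|\le\kappa\Big(\sum_{\ell'}p_{\ell'}Q(\ell,\ell')|\phi(\ell')|^2\Big)^{1/2}
\le\kappa\sqrt\nu\,\|\phi\|+\kappa\sqrt\theta\,\|\phi\|_\infty .
\]
Since $d_0\ge1/\kappa$, it follows that $s\|\phi\|_\infty\le\kappa\|H_0\phi\|_\infty+\kappa^2\sqrt\nu\|\phi\|$. Inserting $\|\phi\|\le(\kappa/s)\|H_0\phi\|_\infty$ proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:first}}

By \eqref{eq:kernel}, $\|r_*\|_\infty\le\kappa^2-1$. For $\phi\in\cH_0$,
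\[
|\ip{r_*}\phi|=\Big|\frac1K\sum_n\omega_n\tr\big(\Gamma_n^{-1}\Gamma_n(\phi)\big)\Big|\le\kappa\|\phi\|_Q,
\]
so $\|r_*\|\le\kappa\sqrt\theta$. Lemma \ref{lem:mean} gives
\[
\|f\|\le\kappa^2\sqrt\theta/s,\qquad\|f\|_\infty\le2\kappa^3\sqrt\nu\,(\kappa^2-1)/s^2 .
\]
Write $\lambda_n^0=fg_n+G_nR_n\xi_n$, where $R_n=\Gamma_n^{-1}(I-\Gamma_n(f))$ has norm at most $\kappa+\kappa^2\|f\|_\infty$. For a unit vector $\psi\in\cH_0$,
\[
\E\|Y_{\lambda^0}^*\psi\|^2=\frac1K\sum_n\omega_n\|\Gamma_n(\bar\psi f)+\Gamma_n(\bar\psi)R_n\|_\F^2 .
\]
Splitting off the mean of $\bar\psi f$ gives $\|\bar\psi f\|_Q\le\sqrt\theta\|f\|_\infty+\kappa\|f\|$. Hence
\[
\big(\E\|Y_{\lambda^0}^*\psi\|^2\big)^{1/2}\le\sigma_0:=\kappa\sqrt\theta+2\kappa^2\sqrt\theta\,\|f\|_\infty+\kappa\|f\| .
\]
In case (a), $\|f\|_\infty\le3\kappa^5\sqrt\nu$ and $\|f\|\le2\kappa^2\sqrt\theta$, so $\sigma_0\le9\kappa^7\sqrt{\nu\theta}\le0.9$. In case (b), $\|f\|\le\|f\|_\infty\le0.09\gamma$, so $\sigma_0\le1-0.49\gamma+0.28\gamma$. In both cases $\sigma_0\le1-\gamma/10$.

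We now bound six random variables. Since $\E|\lambda_n^0(\ell)|^2\le C$, \eqref{eq:linear} bounds $[g]$ and $[\lambda^0]$ by $C$ in $L_q$. The other four are at most $C\eps$ in $L_q$:
\begin{itemize}
\item $\|Y_{\lambda^0}Y_{\lambda^0}^*-\E Y_{\lambda^0}Y_{\lambda^0}^*\|$, by \eqref{eq:linear};
\item $\|d-d_0\|_\infty$ and $\|r\|_\infty$, by Proposition \ref{prop:bern} applied for each $\ell$ to $B_n=(\lambda_n^0(\ell),g_n(\ell))^\T$, since $\E r=0$;
\item $\|H-H_0\|$, by Proposition \ref{prop:bern} applied to $B_n\psi=\bar g_n(I-\Pi_n)\psi$, for which $\sigma(B_n)^2\le\kappa$.
\end{itemize}
All six are even in $\xi$. Let $\cE$ be the set on which each is at most $e$ times its bound. There $\|PY_{\lambda^0}\|^2\le\sigma_0^2+C\eps$.

Let $\xi,\xi'\in\cE$, and let primes denote values at $\xi'$. Then
\[
r'-r=\sum_n\omega_n\overline{(g_n-g_n')}\,\lambda_n^0+\sum_n\omega_n\overline{g_n'}\,(\lambda_n^0-\lambda_n^{0\prime}).
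\]
Both $g_n$ and $\lambda_n^0$ are linear in $\xi_n$, with operator norm at most $C$. So \eqref{eq:bracket} gives $\|r-r'\|\le C\sqrt\omega\|\xi-\xi'\|$. Thus $r|_\cE$ has a $(C\eps,C)$-regular extension. \qed

\subsection{Proof of Lemma \ref{lem:iterate}}

We first prove
\begin{equation}\label{eq:two}
\big\|[\cL\phi]\big\|_{L_q}\le C(a+\eps b),\qquad
\big\|\,\|(H-H_0)\phi\|_\infty\big\|_{L_q}\le C\eps(a+b).
\end{equation}
Convolution with an even mollifier preserves regularity and approximates $\phi$ uniformly. In proving \eqref{eq:two} we may therefore assume that $\phi$ is $C^1$.

\medskip\noindent\textbf{Step 1: the first bound.}
Put $z_n=\Pi_n(g_n\phi)=G_n\Gamma_n^{-1}\Gamma_n(\phi)\xi_n$. The map $z$ is odd in $\xi$, so $\E z=0$. With $\dot\phi=\D\phi(\xi)\eta$, we have $\D z(\xi)\eta=z^{(1)}+z^{(2)}$, where
\[
z_n^{(1)}=G_n\Gamma_n^{-1}\Gamma_n(\phi)\eta_n,\qquad z_n^{(2)}=G_n\Gamma_n^{-1}\Gamma_n(\dot\phi)\xi_n .
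\]
Conditioning on $\xi$ and applying \eqref{eq:GR} to $\eta$ gives $\|[z^{(1)}]\|_{L_{2q}}\le Ca$.

Given $\xi$, the vector $\dot\phi$ is centered Gaussian with covariance at most $(b^2\omega/K)I$. Enlarging a Gaussian covariance does not decrease the moments of a seminorm, by Jensen's inequality. To bound $[z^{(2)}]$, we may thus replace $\dot\phi$ by $b\sqrt{\omega/K}\,\chi$, where $\chi$ is a standard Gaussian vector of $\cH$ that is \emph{independent of $\xi$}. Now condition on $\chi$ and apply \eqref{eq:GR} to $\xi$:
\[
\big\|[z^{(2)}]\big\|_{L_{2q}}\le Cb\sqrt{\omega/K}\,\big\|\max_n\|\Gamma_n(\chi)\|\,\big\|_{L_{2q}} .
\]
For $v\in\R^K$ and the standard basis $(e_j)$ of $\R^K$,
\[
\E\|\Gamma_n(\chi)v\|^2=\sum_j\|G_ne_j\,\overline{G_nv}\|^2
=\sum_\ell p_\ell\|\bc_{\ell,n}\|^2|\bc_{\ell,n}^*v|^2\le\kappa^2K\|v\|^2 .
\]
The transpose $\Gamma_n(\chi)^\T=\Gamma_n(\bar\chi)$ has the same law as $\Gamma_n(\chi)$. By \eqref{eq:series}, the maximum above is at most $C\sqrt{Kq}$ in $L_{2q}$. Together with Proposition \ref{prop:sphere}(a), this gives
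\begin{equation}\label{eq:z}
\big\|[z^{(2)}]\big\|_{L_{2q}}\le C\eps b,\qquad\big\|[z]\big\|_{L_{2q}}\le C(a+\eps b).
\end{equation}
Since $[\cL\phi]\le a[g]+[z]$ by \eqref{eq:bracket}, the first bound in \eqref{eq:two} follows.

\medskip\noindent\textbf{Step 2: the mean of one coordinate.}
Fix $\ell\in\Omega$, and abbreviate $\bc_n=\bc_{\ell,n}$. Then $((H-H_0)\phi)(\ell)=(d-d_0)(\ell)\phi(\ell)-F$, where
\[
F=\sum_n\omega_n\overline{g_n(\ell)}z_n(\ell)-(M\phi)(\ell)
=\sum_n\omega_n\,\bc_n^\T(\xi_n\xi_n^\T-I/K)h_n,\qquad h_n^\T=\bc_n^*\Gamma_n^{-1}\Gamma_n(\phi).
\]
The term $(d-d_0)(\ell)\phi(\ell)$ is at most $C\eps a$ in $L_q$, so it remains to bound $F$.

For all $\psi\in\cH$, Cauchy--Schwarz gives $|\Pi_n(g_n\psi)(\ell)|\le S_n\|\psi\|$, where
\[
S_n^2=\sum_{\ell'}p_{\ell'}|\bc_n^*\Gamma_n^{-1}\bc_{\ell',n}|^2|g_n(\ell')|^2 .
\]
By \eqref{eq:kernel}, $\E S_n^2\le\kappa^3K$. Let $\D_n$ denote the derivative in $\xi_n$. For real $v$,
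\[
|\xi_n^\T(\D_nh_n)v^\perp|=\big|\Pi_n\big(g_n\,(\D_n\phi)v^\perp\big)(\ell)\big|\le S_n\,b\sqrt\omega\,\|v\| .
\]
Apply Proposition \ref{prop:sphere}(b) with the other messages fixed, taking for $v$ the real and imaginary parts of $\bc_n$. This yields
\[
|\E F|\le\frac2K\sqrt{\kappa^3K}\;b\sqrt\omega\,\sqrt{\kappa K}=2\kappa^2b\sqrt\omega\le C\eps b .
\]

\medskip\noindent\textbf{Step 3: the fluctuation of one coordinate.}
The derivative $\D F(\xi)\eta$ equals
\[
\sum_n\omega_n\overline{\bc_n^*\eta_n}\,z_n(\ell)
+\sum_n\omega_n\overline{g_n(\ell)}z_n^{(1)}(\ell)
-(M\dot\phi)(\ell)
+\sum_n\omega_n\overline{g_n(\ell)}z_n^{(2)}(\ell).
\]
Given $\xi$, the first three terms are centered complex Gaussian variables. Their second moments are at most
\[
\kappa\omega[z]^2,\qquad C\omega a^2[g]^2,\qquad C\omega b^2,
\]
respectively. The first two bounds use the independence of the $\eta_n$. The third uses the covariance bound on $\dot\phi$ and the fact that, for deterministic $\psi$,
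\[
|(M\psi)(\ell)|\le\sum_n\omega_n\E\big(|g_n(\ell)|S_n\big)\|\psi\|\le\kappa^2\sqrt K\,\|\psi\| .
\]
The $L_q$ norm of a centered Gaussian variable is at most $C\sqrt q$ times its $L_2$ norm. By \eqref{eq:GR} and \eqref{eq:z}, these three terms are therefore at most $C\eps(a+b)$ in $L_q$. The fourth has modulus at most $[g][z^{(2)}]$, which is at most $C\eps b$ in $L_q$ by H\"older's inequality.

Proposition \ref{prop:sphere}(a) and Step 2 now give $\|F\|_{L_q}\le C\eps(a+b)$. Taking the maximum over $\ell$ proves \eqref{eq:two}.

\medskip\noindent\textbf{Step 4: extension.}
Let $S\subset\cE$ be the set on which both variables in \eqref{eq:two} are at most $e$ times their bounds. Then $S=-S$ and $\Prob(\cE\setminus S)\le2e^{-q}$. For $\xi,\xi'\in S$,
\begin{align*}
(H-H_0)\phi-(H'-H_0)\phi'
={}&(H'-H_0)(\phi-\phi')+\sum_n\omega_n\overline{(g_n-g_n')}\,(\cL\phi)_n\\
&+\sum_n\omega_n\overline{g_n'}\,(I-\Pi_n)\big((g_n-g_n')\phi\big).
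\end{align*}
By \eqref{eq:bracket}, the norm of the right side is at most
\[
\big(C\eps b+\sqrt\kappa\,[\cL\phi]+\sqrt\kappa\,a[g']\big)\sqrt\omega\,\|\xi-\xi'\|
\le C(a+\eps b)\sqrt\omega\,\|\xi-\xi'\| .
\]
So $(H_0-H)\phi$, restricted to $S$, has a $(C\eps(a+b),C(a+\eps b))$-regular extension. Define $\phi^+$ by applying $H_0^{-1}$ to this extension. By Lemma \ref{lem:mean}, this changes both constants by a factor of at most $C$. \qed

\section{Proofs of the Corollaries and of Theorem \ref{thm:lower}}

We keep the notation $q,\omega,\eps$. We use the scalar Bernstein inequality \cite[Theorem 2.8.2]{Vershynin} in the following form. Let $Z_j$ be independent with subexponential norms at most $C$, and let weights $a_j\in[0,a]$ have sum at most one. Then $|\sum_ja_j(Z_j-\E Z_j)|\le C(\sqrt{at}+at)$ with probability at least $1-2e^{-t}$.

\subsection{Proof of Corollary \ref{cor:gauss}}

(a) Both $\theta_2$ and $\theta_\infty$ are convex in $Q$. It is therefore enough to verify the hypotheses for each code alone, with $Q(\ell,\ell')=|\bc_\ell^*\bc_{\ell'}|^2/K$, and to take a union bound over $n$. We drop the index $n$, and put $\delta=K\max_\ell p_\ell=\mu^2K/L$. By assumption, $\delta$ and $q/K$ are as small as we wish. Constants here are absolute. The vectors $\bc_\ell$ belonging to different pairs $\{\ell,-\ell\}$ are independent, and $\E\bc_\ell\bc_{\ell'}^*$ is $I$ if $\ell=\ell'$ and $0$ otherwise.

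\emph{Conditioning.} With probability at least $1-2Le^{-cK}$, all $\|\bc_\ell\|^2$ lie in $[K/2,2K]$. For a unit vector $v$, the variable $v^\T\Gamma v$ is a sum of independent $\chi_1^2$ variables with weights $p_\ell$. Bernstein's inequality and a $1/4$-net give
\[
\Prob\{\|\Gamma-I\|>t\}\le2\cdot9^Ke^{-c\min(t,t^2)K/\delta}\le2e^{-2Kt}\qquad(t\ge1/2).
\]
Thus \eqref{eq:kappa} holds with $\kappa=2$ outside an event of probability $4Le^{-cK}$. Also $\|\,\|\Gamma\|\,\|_{L_q}\le C$.

\emph{The parameter $\theta_\infty$.} Under \eqref{eq:kappa}, the terms $\ell'=\pm\ell$ contribute at most $8\delta$. For the others, $Q(\ell,\ell')\le2|\zeta_{\ell'}|^2$ with $\zeta_{\ell'}=\bc_{\ell'}^*\bc_\ell/\|\bc_\ell\|$. Given $\bc_\ell$, these are centered Gaussian variables with $\E|\zeta_{\ell'}|^2=1$, independent across pairs. They satisfy $\E e^{|\zeta_{\ell'}|^2/4}\le\sqrt2$, so $\E(2|\zeta_{\ell'}|^2-\nu)_+\le Ce^{-\nu/8}$. Bernstein's inequality with $t=K$ gives $\theta_\infty\le Ce^{-\nu/8}+C\sqrt\delta$, outside a further event of probability $2Le^{-K}$.

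\emph{The parameter $\theta_2$.} For $\phi\in\cH_0$ we have $\E G^*\phi G=0$. Let $G_1,G_2$ be independent copies of $G$, and realize $G,G'$ as the independent copies $(G_1\pm G_2)/\sqrt2$. Then
\[
G_1^*\phi G_1-G_2^*\phi G_2=G^*\phi G'+G'^*\phi G .
\]
Jensen's inequality gives $\|\theta_2\|_{L_q}\le4\|\Theta\|_{L_q}$, where
\[
\Theta=\sup_{\phi\in\cH,\,\|\phi\|\le1}\frac1K\|G^*\phi G'\|_\F^2=\Big\|\frac1K\sum_{j=1}^KB_jB_j^*\Big\|,\qquad B_jv=\overline{G'e_j}\;Gv .
\]
Given $G$, the $B_j$ are independent and Gaussian, with
\[
\E\|B_jv\|^2=v^\T\Gamma v,\qquad\E\|B_j^*\phi\|^2=\sum_\ell p_\ell^2\|\bc_\ell\|^2|\phi(\ell)|^2 .
\]
As $p_\ell\|\bc_\ell\|^2\le\|\Gamma\|$, we have $\sigma(B_j)^2\le\|\Gamma\|$. Proposition \ref{prop:bern}, with weights $1/K$, gives
\[
\|\Theta\|_{L_q}\le\big\|\max_\ell p_\ell\|\bc_\ell\|^2\big\|_{L_q}+C\sqrt{q/K}\,\big\|\,\|\Gamma\|\,\big\|_{L_q}\le C\big(\delta+\sqrt{q/K}\big).
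\]
So $\theta_2\le C(\delta+\sqrt{q/K})$ with probability at least $1-e^{-q}$.

Choose $\nu$ large, and then $\delta$ and $q/K$ small, so that $\theta\le1/(100\cdot2^{14}\nu)$. The total exceptional probability is at most $N(e^{-q}+6Le^{-cK})\le(LN)^{-\beta}$. Now apply Theorem \ref{thm:main}(a) conditionally on the codes.

(b) Append independent Gaussian columns to the codes, and zeros to the messages, until $K$ meets the lower bound in (a). Recovery for the larger problem implies recovery for the original one, since a feasible matrix can be padded with zero columns. Next let $O_n$ be independent Haar orthogonal matrices. Replacing $(\bC_n,m_n)$ by $(\bC_nO_n,O_n^\T m_n)$ is an orthogonal change of variables in \eqref{eq:sdp}. The new codes are Gaussian and independent of the new messages, which satisfy \eqref{eq:messages}. Part (a) applies. \qed

\subsection{Proof of Corollary \ref{cor:delay}}

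Here $\bC_n^\T\bC_n=I$, $\|\bc_{\ell,n}\|^2=K$ and $|\bc_{\ell,n}^*\bc_{\ell',n}|=|\hat1_{T_n}(\ell-\ell')|$. For $j\ne0$, the quantity $|\hat1_{T_n}(j)|^2/K$ equals $Q_0=(L-K)/(L-1)\le1$ for a difference set. For a random set its mean is $Q_0$. It exceeds $t$ with probability at most $4e^{-t/4}$, by Hoeffding's inequality for sampling without replacement \cite{Hoeffding} applied to the real and imaginary parts.

By Bernstein's inequality, with probability at least $1-2Le^{-q}$, all off-diagonal entries of $Q$ are within $C\eps\le1$ of $Q_0$. The diagonal entries equal $K$, and a constant kernel contributes nothing to \eqref{eq:Qform} on $\cH_0$. Taking $\nu=2$, we obtain for every filter
\begin{equation}\label{eq:delaytheta}
\theta\le\mu^2K/L+C\eps,
\end{equation}
with $C$ absolute.

(a), (b) The eigenvalues of $\Gamma_n$ lie between $\min|\hat w|^2$ and $\max|\hat w|^2$, so \eqref{eq:kappa} holds. For small $\eps$, \eqref{eq:delaytheta} gives $\theta\le1/(200\kappa^{14})$ in (a) and $\theta\le1-\gamma/2$ in (b). Apply Theorem \ref{thm:main}(a), or Theorem \ref{thm:main}(b) with $\gamma/2$ in place of $\gamma$.

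(c) Write $w=\tilde w/\|\tilde w\|$ with $\tilde w\sim\mathrm{Normal}(0,I/L)$. Then $\|\tilde w\|^2\Gamma_n=\sum_oZ_oA_o$, where $o$ runs over the pairs $\{\ell,-\ell\}$ and
\[
Z_o=|\hat{\tilde w}(\ell)|^2,\qquad A_o=\frac1L\sum_{\ell\in o}\bc_{\ell,n}\bc_{\ell,n}^* .
\]
The $Z_o$ are independent with mean one, $0\preceq A_o\preceq(2K/L)I$, and $\sum_oA_o=I$. The scalar case of \eqref{eq:mgf} below gives
\[
\sum_o\log\E e^{t(Z_o-1)A_o}\preceq16t^2(K/L)I\qquad(|t|\le L/(8K)).
\]
By \eqref{eq:lieb} with $t=\pm L/(128K)$, we have $\|\sum_oZ_oA_o-I\|\le1/4$ with probability at least $1-2Ke^{-L/(1024K)}$. The diagonal entries of this sum equal $\|\tilde w\|^2$. A union bound over $n$ therefore gives \eqref{eq:kappa} with $\kappa=2$. Also $\mu^2\le Cq$, outside a further event of probability $Le^{-q}$. Now use \eqref{eq:delaytheta} and Theorem \ref{thm:main}(a).

(d) Run Section \ref{sec:proof} for the reference filter whose transform is identically $1$, with $\gamma/2$ in place of $\gamma$. Then $d_0=1$. Up to a positive scalar, the normalized data are the outputs of a unit-norm filter $u$ with
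\[
|\hat u|^2=\tau:=d^{-1}/\ip1{d^{-1}} .
\]
The function $\tau$ does not depend on $w$. On $\cE$ we have $\|d-1\|_\infty\le C\eps$, and $d$ is $C\sqrt\omega$-Lipschitz by \eqref{eq:bracket}. So $\tau-1$ agrees on $\cE$ with a $(C\eps,C)$-regular map.

Repeat Section \ref{sec:construction} with $r+\tau-1$ in place of $r$. This gives $\lambda$ with $G_n^*\lambda_n=\xi_n$, $\sum_n\omega_n\bar g_n\lambda_n=\tau$ and $\|PY_\lambda\|\le1-\gamma/40$. Define $Y$ by $\widehat{Yv}=Y_\lambda v/\overline{\hat u}$. It lies in the range of $\cA^*$, and $Ym=u$ and $Y^\T u=m$.

The distance from $Y$ to the rank-one matrices is at most $\|\tau^{-1/2}\|_\infty\|PY_\lambda\|$, which is less than $1$ for small $\eps$. So the second singular value of $Y$ is less than $1$, and $\|Y-um^\T\|<1$. The kernel of $H$ consists of the constants, so the proof of Lemma \ref{lem:opt} shows that $um^\T$ is the unique minimizer. The event used does not depend on $w$. \qed

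\subsection{Proof of Theorem \ref{thm:lower}}

If $X_0$ is a minimizer, there is $Y=\cA^*(z)$ with $\|Y\|\le1$ and $Ym=w$. We have $\widehat{Yv}(\ell)=\sum_n\hat z_n(\ell)\overline{\bc_{\ell,n}^*v_n}$. Each row of $Y$ in the unitary Fourier basis has norm at most one, so $\sum_n|\hat z_n(\ell)|^2\|\bc_{\ell,n}\|^2\le L$. Take $v=m$ and apply Cauchy--Schwarz, omitting terms with $\bc_{\ell,n}=0$:
\begin{equation}\label{eq:necessary}
p_\ell\le\sum_n\omega_n\frac{|\bc_{\ell,n}^*\xi_n|^2}{\|\bc_{\ell,n}\|^2}\qquad\text{for all }\ell .
\end{equation}

(a) Choose $\ell$ with $p_\ell=\mu^2/L$. The variables $Z_n=K|\bc_{\ell,n}^*\xi_n|^2/\|\bc_{\ell,n}\|^2$ have mean one, and \eqref{eq:necessary} requires $\sum_n\omega_nZ_n\ge1+\gamma$. By \eqref{eq:mgf}, this has probability at most $\exp(-t\gamma+8t^2\omega)$ for $0\le t\le1/(4\omega)$. Take $t=\gamma/(16\omega)$.

(b) The bound is trivial for $K=2$, so let $K\ge3$. The set $S=\{\ell:p_\ell\ge1/(2L)\}$ has $p$-mass at least $1/2$. Put $t^2=K/(2\kappa L)$ and
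\[
F(\xi)=\sum_{\ell\in S}p_\ell\big(t-\sqrt{d(\ell)}\big)_+ .
\]
By \eqref{eq:kappa}, condition \eqref{eq:necessary} forces $F=0$. The function $F$ is $\sqrt\kappa$-Lipschitz, so Proposition \ref{prop:sphere}(a), after mollification, gives $\operatorname{Var}F\le36\kappa/K$.

Let $V$ be a plane containing the real and imaginary parts of $\bc_{\ell,n}$, and let $P_V$ project onto it. Then $|g_n(\ell)|^2\le\kappa K\|P_V\xi_n\|^2$. For $0\le x\le1$,
\[
\Prob\{\|P_V\xi_n\|^2\le x/K\}=1-(1-x/K)^{(K-2)/2}\ge1-e^{-x/6}\ge x/7 .
\]
Taking $x=t^2/(4\kappa)$ gives $\Prob\{d(\ell)\le t^2/4\}\ge(t^2/(28\kappa))^N$. Hence $\E F\ge(t/4)(t^2/(28\kappa))^N$. Chebyshev's inequality, $\Prob\{F=0\}\le\operatorname{Var}F/(\E F)^2$, gives the stated bound. \qed

\section{Supporting Results}\label{sec:support}

\subsection{Proof of Proposition \ref{prop:bern}}

Normalize $\sigma=1$, and let $Z=B_nB_n^*$. We claim that $\|\E Z^j\|\le(2j-1)!!\le2^jj!$. This is the pairing bound behind the operator Khintchine inequality \cite{Buchholz}, and we recall the argument.

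In the Gaussian case, the Hermitian dilation of $B_n$ is $\sum_{i\ge1}\zeta_iA_i$, with independent standard normal $\zeta_i$ and $\|\sum_iA_i^2\|\le1$. By Wick's formula, its $2j$-th moment is a sum over $(2j-1)!!$ pairings. Each contributes $\sum A_{i_1}\cdots A_{i_{2j}}$, with paired indices equal. Give each pair its own tensor factor, with orthonormal basis $e_0,e_1,\dots$. Put $\sum_iA_i\otimes e_0e_i^*$ at the first position of the pair and $\sum_iA_i\otimes e_ie_0^*$ at the second. These operators have norm at most one. Their product is the contribution of the pairing tensored with a rank-one projection, which proves the claim.

In the spherical case, write $\eta_n$ as the product of its length and an independent uniform direction. The two vectors have the same covariance, and $\E\|\eta_n\|^{2j}\ge1$. So the claim follows from the Gaussian case.

Expanding the exponential, and using $\log A\preceq A-I$, we get
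\begin{equation}\label{eq:mgf}
\log\E e^{tZ}\preceq t\E Z+\sum_{j\ge2}(2|t|)^jI\preceq t\E Z+8t^2I\qquad(|t|\le1/4).
\end{equation}
Let $W=\sum_n\omega_n(B_nB_n^*-\E B_nB_n^*)$. Apply \eqref{eq:lieb} with both signs of $t$, treating the mean as one more, deterministic, summand. Since $\sum_n\omega_n^2\le\omega$, this gives $\E e^{t\|W\|}\le2e^qe^{8t^2\omega}$ for $0\le t\le1/(4\omega)$. Take $t=\frac14\sqrt{q/\omega}$ and use $x^q\le(q/t)^qe^{tx}$. \qed

\subsection{Proof of Proposition \ref{prop:sphere}}

(a) We follow the Maurey--Pisier argument \cite{Pisier}, using great circles. Let $\xi'$ be an independent copy of $\xi$. Join $\xi_n$ to $\xi_n'$ in unit time along a shortest geodesic, at constant speed $\alpha_n\le\pi$. At any fixed time and given $\alpha_n$, the position and the unit tangent have an orthogonally invariant law. They therefore form a uniform orthonormal pair $(\xi_n,\tau_n)$. By the inequalities of Jensen and Minkowski,
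\[
\big\|\,|F-\E F|\,\big\|_{L_q}\le\big\|\,|\D F(\xi)(\alpha_n\tau_n)_n|\,\big\|_{L_q}\le\pi\,\big\|\,|\D F(\xi)\tau|\,\big\|_{L_q}.
\]
The last step uses convexity in $(\alpha_n)\in[-\pi,\pi]^N$, and the fact that the $\tau_n$ are independent and symmetric given $\xi$.

Realize $\tau_n$ as the direction of the projection of $\eta_n$ onto $\xi_n^\perp$. Then $\E(\eta_n\mid\xi,\tau)=a\tau_n$, where $a$ is the mean length of this projection. We have $a\ge\sqrt{2(K-1)/(\pi K)}\ge\pi^{-1/2}$. Jensen's inequality finishes the proof, since $\pi^{3/2}<6$.

(b) The function $v^\T\xi_n$ has spherical gradient $v^\perp$. It is an eigenfunction of the spherical Laplacian with eigenvalue $-(K-1)$. Green's formula, applied to it and to $\xi_n^\T h(\xi_n)$, gives
\[
(K-1)\E(v^\T\xi_n)(\xi_n^\T h)=\E\big(v^\T h-(v^\T\xi_n)(\xi_n^\T h)+\xi_n^\T\D h\,v^\perp\big).
\]
Rearranging and dividing by $K$ proves the identity. \qed

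\end{document}
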